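# Variable-Metric Algorithms That Remove Bad Scaling from Uniformly Nonsingular Saddlepoint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of locating the stationary point of a function of $n$ variables whose Hessian is Lipschitz continuous, bounded and uniformly nonsingular on the whole space. The signature is arbitrary, and no convex-concave structure is assumed. Suppose that the Hessians have joint condition number at most $\chi$ in some fixed but unknown system of linear coordinates. A randomized variable-metric algorithm is introduced that, from any starting point, reduces the gradient norm to $\epsilon$ with an expected number

$$O\big(\chi^2[\,n\log^6K+\log(1/\epsilon)]\big)$$

of function and gradient evaluations, in exact arithmetic. Here, $K$ bounds $n$, $\chi$, the unknown scaling, the Lipschitz constant of the Hessian and the initial gradient. A variant needs $n+O(\chi^4[\nu\log^6K+\log(K/\epsilon)])$ evaluations in expectation, where $\nu$ is the smaller of the numbers of positive and negative eigenvalues. Thus, for bounded $\chi$, the $n$-step termination of planar quasi-Newton methods on indefinite quadratics has a nonquadratic counterpart, up to logarithmic factors. It is also shown that Oren's planar algorithm itself can cycle on arbitrarily small perturbations of an indefinite quadratic.

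**Key Words.** Variable-metric methods, saddlepoint problems, indefinite Hessians, global convergence, preconditioning, evaluation complexity.

## 1. Introduction

The purpose of a variable metric is to make the cost of solving a problem insensitive to the coordinates in which it is posed. For quadratic functions, this can be achieved whatever the signature of the Hessian. Oren (Ref. 1) extended Huang's symmetric family (Ref. 2) with planar iterations, based on Luenberger's hyperbolic pairs (Ref. 3), and obtained termination in $n$ steps on nonsingular indefinite quadratics. He left open whether the method converges globally on nonquadratic functions. He also suggested that the advantage of a variable metric over memoryless methods, familiar in minimization, should carry over to nonquadratic saddlepoint problems.

We show that the first question has a negative answer. Our main result is that the suggested advantage can nevertheless be obtained, globally and in quantitative form, by a different algorithm.

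Let $f\in C^2(E^n)$ have gradient $g$ and Hessian $F$. Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $|A|=(A^2)^{1/2}$ for symmetric $A$. An *evaluation* returns $f$ and $g$ at one point. Arithmetic is exact.

**Assumption 1.1.** There are a positive-definite matrix $P_*$ and numbers $\chi\ge1$ and $K\ge\max\{n,\chi,1000\}$ such that, for all $x,y\in E^n$,

$$\chi^{-1}P_*\preceq F(x)P_*^{-1}F(x)\preceq\chi P_*,\tag{1}$$

$$K^{-1}I\preceq P_*\preceq KI,\qquad \|F(x)-F(y)\|\le K\|x-y\|,\tag{2}$$

and the starting point satisfies $\|g(x_0)\|\le K$.

Condition (1) says that the eigenvalues of $P_*^{-1/2}F(x)P_*^{-1/2}$ have moduli in $[\chi^{-1/2},\chi^{1/2}]$. The matrix $P_*$ is unknown. The condition number in the given coordinates,

$$\kappa=\sup_x\|F(x)\|\cdot\sup_x\|F(x)^{-1}\|,$$

may be as large as $\chi K^2$. Every nonsingular quadratic satisfies (1) with $\chi=1$ and $P_*=|F|$.

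By Hadamard's theorem (Ref. 4), a $C^1$ map of $E^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $E^n$. Hence, $f$ has exactly one stationary point. The signature of $F$ is constant, and we denote by $\nu$ the smaller of its numbers of positive and negative eigenvalues. This is the largest number of mutually conjugate hyperbolic pairs.

**Theorem 1.1.** Let Assumption 1.1 hold, and let $0<\epsilon\le1$. Given $x_0,\chi,K$, a point with $\|g(x)\|\le\epsilon$ can be found within each of the following numbers of evaluations:

(a) $O(\chi^2[\,n\log^6K+\log(1/\epsilon)])$ in expectation, by a randomized algorithm;

(b) $n+O(\chi^4[\,\nu\log^6K+\log(K/\epsilon)])$ in expectation, by a randomized algorithm;

(c) $O(n^2\log^3K+\chi^2[\,n\log^6K+\log(1/\epsilon)])$, by a deterministic algorithm.

The implied constants are absolute.

Knowledge of $\chi$ and $K$ can be dispensed with at the price of further logarithmic factors (Section 8). The linear dependence on $n$ in (a) and (b) cannot be improved. Even randomized methods need $\Omega(n)$ matrix-vector products to solve polynomially conditioned definite systems to inverse-polynomial accuracy (Ref. 5), and these problems have $\chi=1$.

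For strongly convex functions, insensitivity to scaling follows from the analysis of BFGS by Byrd and Nocedal (Ref. 6). Less is known in the indefinite case. Li and Fukushima (Ref. 7) proved global and superlinear convergence of a Gauss–Newton-based BFGS method for symmetric equations, without a complexity bound. The explicit rates of Liu and Luo (Ref. 8) are local and concern strongly convex-concave functions. Those of Jiang and Mokhtari (Ref. 9) are global, but require monotonicity and depend polynomially on $\kappa$. The global bounds for damped Newton methods (e.g., Ref. 10) grow linearly with the Lipschitz constant of the Hessian.

The closest work is that of Su, Zhang, and Zhao. They found a global merit function for uniformly nonsingular problems (Ref. 11), and proved a dimension-free complexity bound for a gradient descent step followed by a gradient ascent step (Ref. 12). We use their iteration as a building block. In a fixed metric, the version in Section 3 takes $O(\kappa^2)$ evaluations per digit of accuracy. Theorem 1.1(a) replaces $\kappa$ by $\chi$, at an additive cost that is nearly linear in $n$. To our knowledge, no earlier bound for this class is polynomial in $n$ and $\log K$, even for $\chi=2$.

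Indefiniteness creates a specific difficulty. If $f$ is convex, the Hessian at any one point defines a metric with condition number at most $\chi^2$. An indefinite Hessian does not determine a metric. For instance, the form $st$ is unchanged by $(s,t)\mapsto(\tau s,t/\tau)$, and the proper value of $\tau$ may be visible only in a thin region that the iterates never enter. The algorithm must therefore search for points at which the current metric is wrong. Section 4 shows how to find such a point quickly whenever descent fails. Section 5 shows how to extract from it a rank-one correction that, in expectation, approaches every admissible $P_*$.

Several ingredients have precedents. Running a method until it produces evidence against its own hypotheses is the strategy of Ref. 13. The rank-one corrections are space dilations in the sense of Shor (Ref. 14). Positive-definite preconditioners were fitted to indefinite Hessians by multiplicative updates in Ref. 15. The geodesic convexity of the problem of preconditioning a given matrix, which underlies Lemma 5.1, is developed by Doğan, Ergür, and Tsigaridas (Ref. 16).

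## 2. Possible Cycling of the Planar Algorithm

Algorithm 5.1 of Ref. 1 forms $d_k=-H_kg_k$, a trial step $p$ along $d_k$, and the corresponding gradient difference $q$. A planar iteration is triggered if $|p^Tq|\le\varepsilon_0\sigma_k$. Here, $\varepsilon_0$ is a small fixed parameter, and $\sigma_k$ is a quantity satisfying $0\le\sigma_k\le|q^TH_kq|$. Otherwise, the algorithm moves to a stationary point on the search line and applies an update from Huang's family.

We take the BFGS update and let the line search select the nearest stationary point.

**Proposition 2.1.** For each $\tau>0$, there is a smooth function on $E^2$ whose Hessian is everywhere within $4\tau^2$ of that of $st$, together with a point $x_0$ and a positive-definite $H_0$, for which this algorithm cycles through six nonstationary points. This holds for a suitable fixed trial stepsize and all sufficiently small $\varepsilon_0$, independently of $\tau$.

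**Proof.** Choose a smooth, odd, compactly supported function $\psi$ with

$$\psi(1)=\psi(2)=-\tfrac32,\qquad\psi(3)=\tfrac12,\qquad-2<\psi'<4,$$

and such that $\psi'(2)\neq0$ and $\psi<\frac12$ on $[1,3)$. This is possible, since the prescribed chords have slopes $-\frac32,0,2$. Let $\phi'=\psi$ and $f(s,t)=st+\phi(s)$. Put

$$x_0=(2,-\tfrac12),\quad x_1=(3,-\tfrac12),\quad x_2=(1,\tfrac72),\quad x_{k+3}=-x_k.$$

With $p_k=x_{k+1}-x_k$ and $q_k=g_{k+1}-g_k$, we have

$$g_0=(-2,2),\quad g_1=(0,3),\quad g_2=(2,1),$$

$$p_0=(1,0),\quad p_1=(-2,4),\quad p_2=(-3,-3).$$

Consequently, for all $k$,

$$q_k=g_{k+2},\qquad g_{k+1}^Tp_k=0,\qquad p_{k+1}^Tq_k=0,\qquad p_k^Tq_k\ne0.$$

The curvatures along $p_1$ and $p_2$ are $4(\psi'-4)<0$ and $9(\psi'+2)>0$. The derivative along the first line is $\psi(s)-\frac12$. Thus, on each line, $x_{k+1}$ is the stationary point nearest to $x_k$, and the curvature at $x_k$ is nonzero.

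Let $H_0$ have rows $(2,1)$ and $(1,1)$, so that $d_0=2p_0$. Suppose that $H_k$ is nonsingular and $p_k=\alpha_kd_k$. The BFGS update gives a symmetric matrix with

$$H_{k+1}q_k=p_k,\qquad\det H_{k+1}=\alpha_k\det H_k.$$

Hence, $d_{k+1}$ is nonzero and orthogonal to $q_k$, so it is parallel to $p_{k+1}$. Regular iterations therefore follow the cycle.

Taking determinants in $H_k[q_{k-1},g_k]=[p_{k-1},-p_k/\alpha_k]$ gives

$$\det H_{k+1}=-\det[p_{k-1},p_k]/\det[q_{k-1},g_k],\qquad k\geq1.$$

Since $p_k^Tq_k\ne0$, this value and the secant equation determine $H_{k+1}$. Only finitely many states $(x_k,H_k)$ occur. For a small fixed trial stepsize, $p^Tq\ne0$ in each of them. Hence, $|p^Tq|>\varepsilon_0|q^TH_kq|$ for all small $\varepsilon_0$, and no planar iteration is triggered.

Regular iterations and the numbers $p^Tq$, $q^TH_kq$ are invariant under linear changes of variables, if $H_0$ is transformed accordingly. The conclusion therefore holds for $f(\tau s,t/\tau)=st+\phi(\tau s)$. □

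In particular, no merit function can decrease strictly at every iteration of that algorithm on these problems.

## 3. Monitored Iteration

From now on, we put

$$\ell=\log K,\qquad a=16\sqrt\chi.$$

Sections 3 to 5 describe operations in the coordinates defined by the current metric. In these sections, $f,g,F$ refer to the objective expressed in those coordinates, and $X$ is the corresponding expression of $P_*$. We assume, and verify in Section 6, that

$$\chi^{-1}X\preceq F(x)X^{-1}F(x)\preceq\chi X,\qquad\|\log X\|\le4\ell,\qquad\|F(x)-F(y)\|\le K^6\|x-y\|.\tag{3}$$

Then $\|F(x)^{-1}\|\le K^5$, and Hadamard's theorem yields

$$\|g(v)-g(u)\|\ge K^{-5}\|v-u\|.\tag{4}$$

**Definition 3.1.** Let $R(u,v)=f(v)-f(u)-g(u)^T(v-u)$. The *length* of a pair $(u,v)$ is $r=\|v-u\|$. The pair is said to be

(a) *steep* if $\|g(v)-g(u)\|>ar$ or $|R(u,v)|>ar^2/2$;

(b) *$\delta$-flat* if $\|g(v)-g(u)\|<\delta r$.

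Both properties can be tested from evaluations at $u$ and $v$. Neither changes when a linear function is added to $f$. The following algorithm attempts to solve $g(x)=y$, and stops if it meets a pair of either kind.

**Algorithm 3.1.** Start with a point $x_0$, a target $y$, and parameters $0<\theta\le1/7$ and $\delta>0$. Set $\gamma=\theta/a$ and $k=0$.

*Step 1.* Set $v_k=x_k-\gamma(g(x_k)-y)$.

*Step 2.* Test $(x_{k-1},x_k)$, $(v_{k-1},v_k)$, $(x_k,v_k)$ for steepness, in this order, omitting the first two if $k=0$. Return the first steep pair, if there is one.

*Step 3.* If $(x_k,v_k)$ is $\delta$-flat, return it.

*Step 4.* Set $q_k=g(v_k)-g(x_k)$ and $x_{k+1}=x_k+\gamma q_k$. Increase $k$ by 1, and go to Step 1.

Without the tests, this is the descent-ascent iteration of Ref. 12 with equal stepsizes. We include an analysis because two particular features are needed. The estimates may use only the tested pairs, and the constant in (6) must tend to 1 as $\theta\to0$.

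**Proposition 3.1.** Let $\rho_k=\|g(x_k)-y\|$. If iteration $k$ reaches Step 3, then

$$\rho_k\le2\rho_0\exp(-k\gamma^2\delta^2/2),\tag{5}$$

$$\|x_k-x_0\|\le\frac{1+\theta}{1-3\theta}\cdot\frac{\rho_0}{\delta}.\tag{6}$$

Furthermore, any returned pair has length at most $\rho_0$.

**Proof.** Subtracting $y^Tx$ from $f$, we may assume that $y=0$. Define

$$\Psi_j=f(x_j)-f(v_j)-\tfrac12\gamma\rho_j^2=\tfrac12\gamma\rho_j^2-R(x_j,v_j).$$

For $j\le k$, the pair $(x_j,v_j)$ is not steep, so

$$\tfrac12(1-\theta)\gamma\rho_j^2\le\Psi_j\le\tfrac12(1+\theta)\gamma\rho_j^2.\tag{7}$$

Fix $j<k$, and write $q=q_j$ and $b=g(x_{j+1})-g(x_j)$. Then $\|b\|\le\theta\|q\|$ and $v_{j+1}-v_j=\gamma(q-b)$. Direct substitution gives

$$\Psi_{j+1}-\Psi_j=-\gamma q^T(q-b)-\tfrac12\gamma\|b\|^2+R(x_j,x_{j+1})-R(v_j,v_{j+1}).$$

Since neither of these pairs is steep,

$$\Psi_j-\Psi_{j+1}\ge\big[1-\theta-\tfrac12\theta-\tfrac12\theta(1+\theta)^2\big]\gamma\|q\|^2\ge(1-3\theta)\gamma\|q\|^2.\tag{8}$$

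Since $(x_j,v_j)$ is not $\delta$-flat, (7) implies

$$\|q\|\ge\delta\gamma\rho_j\ge\delta\sqrt{2\gamma\Psi_j/(1+\theta)}.\tag{9}$$

Now $2(1-3\theta)\ge1+\theta$, so (8) and (9) give $\Psi_{j+1}\le(1-\gamma^2\delta^2)\Psi_j$. Together with (7), this proves (5).

Next, apply (9) to only one of the factors $\|q\|$ in (8), and use

$$\Psi_j-\Psi_{j+1}\le2\sqrt{\Psi_j}\,\big(\sqrt{\Psi_j}-\sqrt{\Psi_{j+1}}\big).$$

The result, which is trivial if $\Psi_j=0$, is

$$\|x_{j+1}-x_j\|\le\frac{\sqrt{2(1+\theta)/\gamma}}{(1-3\theta)\delta}\big(\sqrt{\Psi_j}-\sqrt{\Psi_{j+1}}\big).$$

Summation and (7) prove (6).

A pair returned at $k=0$ has length $\gamma\rho_0$. For $k\ge1$, the first pair tested has length at most $\gamma\theta\rho_{k-1}$. If it is not steep, the other two have lengths at most $\gamma(\theta+\theta^2)\rho_{k-1}$ and $\gamma(1+\theta^2)\rho_{k-1}$. Since $\rho_{k-1}\le2\rho_0$ and $4\gamma\le1$, all these lengths are at most $\rho_0$. □

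## 4. Locating a Badly Scaled Hessian

A steep or flat pair shows that the metric is wrong somewhere. We now shorten such a pair until it reflects the Hessian at a single point. For steep pairs, bisection suffices.

**Lemma 4.1.** If $(u,v)$ is steep and $c$ is its midpoint, then $(u,c)$ or $(c,v)$ is steep.

**Proof.** Suppose that neither is steep, and let $r=\|v-u\|$. The triangle inequality gives $\|g(v)-g(u)\|\le ar$. The identity

$$R(u,v)=R(u,c)+R(c,v)+(g(c)-g(u))^T(v-c)$$

gives $|R(u,v)|\le(\frac18+\frac18+\frac14)ar^2$. Hence, $(u,v)$ is not steep. □

Bisection fails for flat pairs. An average of well-conditioned indefinite matrices can be singular, so the segment need not contain any badly scaled Hessian.

We use instead the injectivity of $g$. Starting at $u$, we try to solve $g(x)=g(v)$. The only solution is $v$, and (6) prevents the iterates from reaching it. The attempt must therefore produce a new pair, which is much shorter than the old one.

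**Lemma 4.2.** Let $(u,v)$ be $\delta$-flat with length $r$, and let $\theta\le1/21$. Apply Algorithm 3.1 from $u$, with target $g(v)$ and flatness parameter $(1+6\theta)\delta$. Whenever iteration $k$ reaches Step 3,

$$\theta K^{-5}r\le\rho_k\le2\delta r\exp(-k\gamma^2\delta^2/2).\tag{10}$$

In particular, the algorithm returns a pair after finitely many iterations.

**Proof.** Since $\rho_0<\delta r$, the upper bound follows from (5). For $\theta\le1/21$,

$$(1-\theta)(1-3\theta)(1+6\theta)=1+2\theta-21\theta^2+18\theta^3\ge1+\theta.$$

Hence, (6) gives $\|x_k-u\|\le(1-\theta)r$, and so $\|x_k-v\|\ge\theta r$. The lower bound follows from (4). □

**Algorithm 4.1.** Start with a steep or $(1/a)$-flat pair $(u,v)$ of length at most $K^3$. Set $\theta=1/(12\ell)$ and $\delta=1/a$.

*Step 1.* If $\|v-u\|\le K^{-8}$, return $z=u$.

*Step 2.* If the pair is steep, replace it by a steep half, and go to Step 1.

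*Step 3.* Multiply $\delta$ by $1+6\theta$. Apply Algorithm 3.1 from $u$, with target $g(v)$ and parameters $\theta,\delta$. Replace $(u,v)$ by the returned pair, and go to Step 1.

**Theorem 4.1.** Under (3), Algorithm 4.1 uses $O(\chi^2\ell^3)$ evaluations and returns a point $z$ such that

$$\|F(z)\|\ge a/2\qquad\text{or}\qquad\|F(z)^{-1}\|\ge a/4.\tag{11}$$

**Proof.** Once the pair is steep, it remains so, and Step 3 is not executed again. Number the executions of Step 3 by $j=0,1,\dots$. Execution $j$ starts from a $\delta_j$-flat pair of some length $r_j$, where $\delta_j=(1+6\theta)^j/a$. For $j\le2\ell$, we have

$$1/a\le\delta_j\le e/a,\qquad 2\gamma\delta_j\le2e\theta/a^2\le e^{-6}.$$

If this execution returns a pair that is not steep, at iteration $k_j$, then (10) gives

$$r_{j+1}=\gamma\rho_{k_j}\le r_j\exp\big(-6-k_j\gamma^2/(2a^2)\big).\tag{12}$$

The length starts at or below $K^3$, and the algorithm stops at $K^{-8}$. There are therefore at most $\lceil11\ell/6\rceil\le2\ell$ executions, and $\delta\le e/a$ throughout.

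For every execution but the last, (12) applies and $r_{j+1}>K^{-8}$. Multiplying these inequalities shows that the corresponding $k_j$ sum to at most $22\ell a^2/\gamma^2$. For the last execution, comparing the two sides of (10) gives $k_j=O(\ell a^2/\gamma^2)$. Each iteration uses two evaluations, and

$$a^2/\gamma^2=a^4/\theta^2=O(\chi^2\ell^2).$$

By Proposition 3.1, a pair returned in execution $j$ has length at most $\delta_jr_j\le K^3$. Hence, there are only $O(\ell)$ bisections. This proves the evaluation bound.

On the final segment, (3) gives $\|F(x)-F(z)\|\le K^{-2}\le1/a$. If the final pair is steep, then $\|F(x)\|>a$ somewhere on the segment, and the first alternative in (11) holds. Otherwise, the pair is $(e/a)$-flat, so

$$\|F(z)(v-u)\|\le\big((e+1)/a\big)\|v-u\|,$$

and the second alternative holds. □

## 5. Rank-One Updates

We measure the error in the current metric by

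$$V(X)=\tfrac12\operatorname{tr}[(\log X)^2].$$

This quantity appears only in the analysis. An update is specified by a matrix $W=\pm ww^T$, where $\|w\|=1$. It is the change of variables with matrix $e^{-\eta W/2}$, where

$$\eta=1/(10\ell),$$

and it replaces $X$ by $X^+=e^{-\eta W/2}Xe^{-\eta W/2}$. The following estimate is an instance of the usual subgradient inequality in negative curvature (see Ref. 17).

**Proposition 5.1.** If $\|\log X\|\le4\ell$, then

$$V(X^+)\le V(X)-\eta\big[\operatorname{tr}(W\log X)-\tfrac14\big].\tag{13}$$

**Proof.** Let $X(t)=e^{-tW/2}Xe^{-tW/2}$ for $0\le t\le\eta$. Then $\dot X=-(WX+XW)/2$, and therefore

$$\dot V=-\operatorname{tr}(W\log X(t)).$$

Work in an eigenbasis of $X(t)$, with eigenvalues $\mu_i$, and put $d_{ij}=\frac12\log(\mu_i/\mu_j)$. The divided-difference formula for the derivative of a matrix function (Ref. 18) gives

$$\ddot V=\sum_{i,j}W_{ij}^2\,\frac{\mu_i+\mu_j}2\cdot\frac{\log\mu_i-\log\mu_j}{\mu_i-\mu_j}=\sum_{i,j}W_{ij}^2\,d_{ij}\coth d_{ij},$$

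with limits understood when $\mu_i=\mu_j$. We have $d\coth d\le1+|d|$, $|d_{ij}|\le4\ell+\eta$, and $\sum W_{ij}^2=1$. Hence, $\ddot V\le5\ell$, and Taylor's formula proves (13). □

We thus need a direction for which $\operatorname{tr}(W\log X)$ is large, although $X$ is unknown. For an indefinite Hessian, an arbitrary eigenvector with a large eigenvalue need not do. However, every *leading* set of eigenvectors does on average.

**Lemma 5.1.** Let $A$ be symmetric and nonsingular, let $X$ be positive definite, and let $AX^{-1}A\preceq\chi X$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Then, for every $k$,

$$\sum_{i\le k}u_i^T(\log X)u_i\ge\sum_{i\le k}\log\big(|\lambda_i|/\sqrt\chi\big).\tag{14}$$

**Proof.** Let $U=[u_1,\dots,u_k]$ and $\Lambda=|\lambda_1\cdots\lambda_k|$. Consider the $k$th exterior power

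$$N(\zeta)=\wedge^k\big(X^{-\zeta/2}AX^{-\zeta/2}\big),$$

which is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Imaginary powers of $X$ are unitary. Hence, $\|N(\zeta)\|=\Lambda$ on the left edge, while the hypothesis gives $\|N(\zeta)\|\le\chi^{k/2}$ on the right edge. By the three-lines theorem,

$$\|N(s)\|\le\Lambda^{1-s}\chi^{ks/2},\qquad0\le s\le1.$$

Evaluating the quadratic form of $N(s)$ at $X^{s/2}u_1\wedge\dots\wedge X^{s/2}u_k$ gives

$$\Lambda=|\det(U^TAU)|\le\Lambda^{1-s}\chi^{ks/2}\det(U^TX^sU).$$

Thus, $\log\det(U^TX^sU)\ge s\log(\Lambda/\chi^{k/2})$. Dividing by $s$ and letting $s\downarrow0$ proves (14). □

The power method with a random start (cf. Ref. 19) gives the eigenvectors decreasing expected weights. By (14), this is enough, and there is no need to isolate any single eigenvector. Put

$$m=\lceil a^4\ell\rceil\le K^5.$$

**Lemma 5.2.** Let $B$ be symmetric, with orthonormal eigenvectors $u_i$ and eigenvalues $|b_1|\ge\dots\ge|b_n|$, where $|b_1|\ge\frac12$. Let $\tilde B$ be a continuous, possibly nonlinear, map with

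$$\|\tilde B(w)-Bw\|\le K^{-9}\|w\|,\qquad\text{for all }w.\tag{15}$$

Let $\xi$ be a standard Gaussian vector, and let $\tilde w$ be the normalization of the $m$-fold iterate $\tilde B^m(\xi)$, or a fixed unit vector if this iterate vanishes. Then:

(a) With probability at least $1-1/K$, we have $\|\tilde B^m(\xi)\|\ge(\|B\|/2)^m\|\xi\|$.

(b) Let $Y$ be symmetric with $\|Y\|\le4\ell$. Suppose that $\sum_{i\le k}u_i^TYu_i\ge k$ whenever $|b_k|\ge(1-9/a^4)|b_1|$. Then $\mathbb E\,\tilde w^TY\tilde w\ge9/10$.

**Proof.** Put $\xi_i=u_i^T\xi$, and let $G$ be the event $|\xi_1|\ge K^{-2}\|\xi\|$. Conditioning on $\xi_2,\dots,\xi_n$ and bounding the density of $\xi_1$ shows that $G$ fails with probability at most $K^{-2}\sqrt n\le K^{-3/2}$. On $G$,

$$\|B^m\xi\|\ge K^{-2}\|B\|^m\|\xi\|.\tag{16}$$

Induction on (15) gives

$$\|\tilde B^m(\xi)-B^m\xi\|\le\big[(\|B\|+K^{-9})^m-\|B\|^m\big]\|\xi\|\le4K^{-4}\|B\|^m\|\xi\|.\tag{17}$$

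Since $2^m\ge2K^2$, these two estimates prove (a). They also show that $w=B^m\xi/\|B^m\xi\|$ satisfies $\|\tilde w-w\|\le8K^{-2}\le1/K$ on $G$.

By symmetry under sign changes of the $\xi_i$, the matrix $\mathbb E\,ww^T$ is diagonal in the basis $u_i$. Its entries are

$$\pi_i=\mathbb E\Big[b_i^{2m}\xi_i^2\Big/\sum_jb_j^{2m}\xi_j^2\Big].$$

Interchanging $\xi_i$ and $\xi_{i+1}$ in the expression for $\pi_{i+1}$ shows that $\pi_i\ge\pi_{i+1}$.

Let $k_0$ be the last index with $|b_{k_0}|\ge(1-9/a^4)|b_1|$. By (16),

$$\sum_{i>k_0}\pi_i\le K^{-3/2}+K^4(1-9/a^4)^{2m}\le1/K.$$

Summation by parts and the hypothesis on $Y$ give $\sum_{i\le k_0}\pi_i(u_i^TYu_i-1)\ge0$. Therefore,

$$\mathbb E\,w^TYw\ge1-(1+4\ell)/K.$$

Replacing $w$ by $\tilde w$ changes this expectation by at most $8\ell/K+8\ell K^{-3/2}$. The result is at least $1-14\ell/K$, which exceeds $9/10$ for $K\geq1000$. □

**Algorithm 5.1.** Start with a point $z$ satisfying (11). With $h=K^{-15}$, define

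$$\tilde A(w)=(\|w\|/h)\,[\,g(z+hw/\|w\|)-g(z)\,],\qquad\tilde A(0)=0.$$

*Step 1.* Draw a standard Gaussian vector $\xi$. If $\|\tilde A^m(\xi)\|\ge(a/4)^m\|\xi\|$ [Case A], set $\tilde B=\tilde A$. Otherwise [Case B], set $\tilde B(w)=w-\tilde A(\tilde A(w))/a^2$.

*Step 2.* Using a new, independent Gaussian vector, compute $\tilde w$ as in Lemma 5.2.

*Step 3.* Return $W=\tilde w\tilde w^T$ in Case A, and $W=-\tilde w\tilde w^T$ in Case B.

**Theorem 5.1.** Under (3), Algorithm 5.1 uses $O(\chi^2\ell)$ evaluations, and

$$\mathbb E\operatorname{tr}(W\log X)\ge3/4.\tag{18}$$

**Proof.** At most $3m+1$ evaluations are made. Let $A=F(z)$. By (3), $\tilde A$ approximates $A$ in the sense of (15). We condition on the outcome of Step 1.

Suppose that Case A occurs. Since $\|\tilde A(w)\|\le(\|A\|+1)\|w\|$, we have $\|A\|\ge a/4-1\ge3\sqrt\chi$. Every eigenvalue with modulus at least $(1-9/a^4)\|A\|$ then has modulus at least $e\sqrt\chi$. By Lemma 5.1, the hypothesis of Lemma 5.2(b) holds for $B=A$ and $Y=\log X$.

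Suppose next that Case B occurs and $\|A\|<a/2$. Then $B=I-A^2/a^2$ has eigenvalues $b_i=1-\lambda_i^2/a^2\in(\frac34,1]$, where the $|\lambda_i|$ are now in increasing order. The error of $\tilde B(w)$ is at most $K^{-9}(a+1)a^{-2}\|w\|$, so (15) holds. By (11), $|\lambda_1|\le4/a$. If $b_k\ge(1-9/a^4)b_1$, then

$$\lambda_k^2\le\lambda_1^2+9/a^2\le25/a^2,$$

so that $|\lambda_k|^{-1}\ge e\sqrt\chi$. Inverting the first inequality in (3) gives $A^{-1}XA^{-1}\preceq\chi X^{-1}$. Lemma 5.1, applied to $A^{-1}$ and $X^{-1}$, now verifies the hypothesis of Lemma 5.2(b) for $Y=-\log X$.

In both situations, the conditional expectation in (18) is at least $9/10$. The remaining possibility is Case B with $\|A\|\ge a/2$. By Lemma 5.2(a), this has probability at most $1/K$. Since $\operatorname{tr}(W\log X)\ge-4\ell$ always, the expectation is at least

$$\tfrac9{10}(1-1/K)-4\ell/K>\tfrac34.\qquad\square$$

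## 6. Variable-Metric Algorithm

We return to the original function $f$. The algorithm maintains a positive-definite matrix $H=SS^T$ and works with the scaled function $f_S(z)=f(Sz)$.

**Algorithm 6.1.** Start with $S=I$ and $\bar x=x_0$.

*Step 1.* If $H_{ii}>eK$ for some $i$, let $w$ be the normalized $i$th column of $S^T$, set $W=ww^T$, and go to Step 4. Otherwise, if $(H^{-1})_{ii}>eK$ for some $i$, let $w$ be the normalized $i$th column of $S^{-1}$, set $W=-ww^T$, and go to Step 4.

*Step 2.* Apply Algorithm 3.1 to $f_S$ from $S^{-1}\bar x$, with $y=0$, $\theta=1/7$, $\delta=1/a$. During the run, replace $\bar x$ by any evaluated point, expressed in the original variables, that has a smaller value of $\|g\|$. Stop as soon as $\|g(\bar x)\|\le\epsilon$.

*Step 3.* If a pair is returned, apply Algorithm 4.1 and then Algorithm 5.1, both to $f_S$, to obtain $W$.

*Step 4.* Replace $S$ by $Se^{-\eta W/2}$, and go to Step 1.

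In the original variables, an iteration of Step 2 reads

$$p=-\gamma Hg(x),\qquad q=g(x+p)-g(x),\qquad x^+=x+\gamma Hq.$$

It therefore takes place in the plane spanned by $p$ and $Hq$, as in Ref. 1, but it does not seek a stationary point of that plane. For $W=\pm ww^T$, Step 4 is the rank-one update

$$H^+=H+(e^{\mp\eta}-1)\,Sww^TS^T.\tag{19}$$

If both $S$ and $S^{-1}$ are stored, the overhead is $O(n^2)$ operations per evaluation and per update.

**Lemma 6.1.** Under Assumption 1.1, we have $\|S\|,\|S^{-1}\|\le K^{3/2}$ throughout, and $f_S$ satisfies (3) with $X=S^TP_*S$. Furthermore, every $W$ chosen in Step 1 satisfies $\operatorname{tr}(W\log X)\ge1$.

**Proof.** Consider the first case of Step 1. Then

$$w^TX^{-1}w=(P_*^{-1})_{ii}/H_{ii}<1/e,$$

and Jensen's inequality gives $w^T(\log X)w\ge1$. Also, $\|Sw\|^2\ge H_{ii}$ and $\|S^{-T}w\|^2=1/H_{ii}$. Hence, the update changes $\operatorname{tr}H+\operatorname{tr}H^{-1}$ by at most

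$$-(1-e^{-\eta})H_{ii}+(e^\eta-1)/H_{ii}<0.$$

The second case follows on replacing $S,P_*,X$ by $S^{-T},P_*^{-1},X^{-1}$.

Any other update starts from $\operatorname{tr}H+\operatorname{tr}H^{-1}\le2enK$ and multiplies this sum by at most $e^\eta$. The sum therefore never exceeds $2e^2nK\le K^3$. This bounds $S$ and $S^{-1}$, and (3) follows from (1) and (2). □

**Theorem 6.1.** Let Assumption 1.1 hold, let $0<\epsilon\le1$, and put $D=\operatorname{tr}[(\log P_*)^2]$. Algorithm 6.1 stops with probability one. The expected number of updates is at most $10D\ell$, and the expected number of evaluations is

$$O\big(\chi^2[\,D\ell^4+\log(K/\epsilon)]\big).\tag{20}$$

**Proof.** Each run of Step 2 starts with a scaled gradient of norm at most $K^{5/2}$. By Proposition 3.1, the run is finite, and a returned pair has length at most $K^3$. Thus, Theorems 4.1 and 5.1 apply in Step 3.

Let $N$ be the number of updates. By (13), (18) and Lemma 6.1, each update decreases $V(X)$ by at least $\eta/2$ in conditional expectation. Initially, $V=D/2$, and $V$ is never negative. Hence, $(\eta/2)\,\mathbb E\min\{N,j\}\le D/2$ for every $j$, and

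$$\mathbb E\,N\le D/\eta=10D\ell.\tag{21}$$

In particular, $N$ is finite with probability one. Step 3 uses $O(\chi^2\ell^3N)$ evaluations in all.

There are at most $N+1$ runs of Step 2. Suppose that run $t$ ends during its iteration $k_t$. Let $G_t$ and $G_{t+1}$ be the values of $\max\{\epsilon,\|g(\bar x)\|\}$ before and after this run. Applying (5) to the last completed iteration, and using Lemma 6.1 to pass between the two norms, we get

$$G_{t+1}\le2K^3G_t\exp\big(-(k_t-1)/(98a^4)\big).$$

For $k_t=0$, this is trivial. Since $\epsilon\le G_t\le K$, multiplication over $t$ gives

$$\sum_t(k_t-1)\le98a^4\big[(N+1)\log(2K^3)+\log(K/\epsilon)\big].$$

The total number of evaluations is therefore $O(\chi^2[\ell^3N+\log(K/\epsilon)])$, and (21) proves (20). □

Since $D\le n\ell^2$, this proves Theorem 1.1(a). Part (c) follows in the same way from the next result.

**Corollary 6.1.** Under the assumptions of Theorem 6.1, a deterministic version of Algorithm 6.1 stops after $O(nD\ell+\chi^2[D\ell^4+\log(K/\epsilon)])$ evaluations.

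**Proof.** Replace Algorithm 5.1 by the following procedure. With $n$ further evaluations, form the symmetrized forward-difference Hessian $\hat A$ of $f_S$ at $z$, using the step $K^{-13}$. Its error is at most $K^{-6}$, so the error of $X^{-1/2}\hat AX^{-1/2}$ is at most $K^{-2}$. Thus, $\hat A$ satisfies the semidefinite inequalities in (3) with $2\chi$ in place of $\chi$.

If $\|\hat A\|\ge a/4$, take $W=ww^T$, where $w$ is a unit eigenvector for the eigenvalue of largest modulus. Note that $a/4>e\sqrt{2\chi}$. Otherwise, (11) shows that the least modulus of an eigenvalue is at most

$$4/a+K^{-6}<1/(e\sqrt{2\chi}),$$

and we take $W=-ww^T$ for a corresponding unit eigenvector.

Lemma 5.1 with $k=1$ gives $\operatorname{tr}(W\log X)\ge1$ in both cases. Hence, $N\le10D\ell$ always, and the rest of the proof of Theorem 6.1 is unchanged. □

## 7. Relationship to Hyperbolic Pairs and to Preconditioning

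A single Hessian does not determine a good metric, but the remaining uncertainty has rank at most $2\nu$. This gives Theorem 1.1(b).

**Theorem 7.1.** Let Assumption 1.1 hold, and let $0<\epsilon\le1$. Let $\hat F$ be the symmetrized forward-difference Hessian at $x_0$, with step $K^{-3}$, and put $S_0=|\hat F|^{-1/2}$. Apply Algorithm 6.1 to $f_{S_0}$ from $S_0^{-1}x_0$, with $4\chi^2$, $K^4$, $\epsilon/K$ in place of $\chi$, $K$, $\epsilon$. This yields a point with $\|g\|\le\epsilon$, and the expected total number of evaluations is at most

$$n+O\big(\chi^4[\,\nu\ell^6+\log(K/\epsilon)]\big).$$

**Proof.** Forming $\hat F$ takes $n+1$ evaluations, and $\|\hat F-F(x_0)\|\le\frac12K^{-3/2}$. Hence, $A_0=P_*^{-1/2}\hat FP_*^{-1/2}$ is within $1/(2\sqrt\chi)$ of $P_*^{-1/2}F(x_0)P_*^{-1/2}$. It has the signature of $F$, and the moduli of its eigenvalues lie in $[1/(2\sqrt\chi),2\sqrt\chi]$. Define

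$$P'=P_*^{1/2}|A_0|P_*^{1/2}.$$

Then

$$\hat F(P')^{-1}\hat F=P',\qquad P_*/(2\sqrt\chi)\preceq P'\preceq2\sqrt\chi\,P_*.\tag{22}$$

By the second relation, (1) holds with $P'$ and $4\chi^2$. The matrices $\hat F$, $P'$ and their inverses have norms at most $K^2$. Thus, $\|S_0\|,\|S_0^{-1}\|\le K$, and $f_{S_0}$ satisfies Assumption 1.1 with the matrix $X_0=S_0P'S_0$ and the constants $4\chi^2$, $K^4$.

The symmetric matrix $J=S_0\hat FS_0$ satisfies $J^2=I$. The first relation in (22) becomes $JX_0^{-1}J=X_0$, whence

$$J(\log X_0)J=-\log X_0.$$

Therefore, $\log X_0$ maps each eigenspace of $J$ into the other. One of these has dimension $\nu$, so $\log X_0$ has rank at most $2\nu$. It follows that

$$\operatorname{tr}[(\log X_0)^2]\le2\nu(4\ell)^2,$$

and Theorem 6.1 completes the proof. □

Saddlepoint systems are often preconditioned by indefinite or nonsymmetric matrices. The next proposition shows that condition (1) already covers such preconditioners, when their quality is measured by singular values.

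**Proposition 7.1.** Suppose that fixed matrices $M_1,M_2$ place the singular values of $M_1F(x)M_2$ in $[\chi^{-1/2},\chi^{1/2}]$ for all $x$. Then (1) holds for some $P_*$. If $M_1,M_2$ and their inverses have norms at most $\sqrt K$, then $K^{-1}I\preceq P_*\preceq KI$.

**Proof.** Put $P=(M_2M_2^T)^{-1}$ and $Q=(M_1^TM_1)^{-1}$. The hypothesis, applied to the preconditioned matrix and to its transpose, gives

$$\chi^{-1}P\preceq FQ^{-1}F\preceq\chi P,\qquad\chi^{-1}Q\preceq FP^{-1}F\preceq\chi Q.$$

The matrix geometric mean $\#$ is symmetric and monotone, and it commutes with inversion and congruence (Ref. 18). Taking the mean of the two relations proves the assertions for $P_*=P\#Q$. □

## 8. Scope and Implementation

Consider the Lagrangian $\phi(x)+\lambda^T(Cx-d)$, where $C$ has full row rank and $Q\preceq\nabla^2\phi\preceq\kappa_0Q$ for some positive-definite $Q$. Choose coordinates in which $Q=I$ and $C=[I,0]$. Then scale the constrained variables by $\tau=1/(4\kappa_0)$ and the multipliers by $1/\tau$. The moduli of the Hessian's eigenvalues then lie in $[\frac12,\kappa_0+\frac12]$. Hence, (1) holds with $\chi=3\kappa_0$, however ill conditioned $Q$ and $C$ may be.

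The class also contains functions that are convex-concave in no linear coordinates. In polar coordinates, take

$$f=\tfrac12r^2\cos\big(2\varphi-\omega\log(1+r^2)\big),$$

with small $\omega>0$. The Hessian is everywhere within $O(\omega)$ of a reflection whose axis turns through all angles. Thus, $\chi=1+O(\omega)$, while the curvature in every fixed direction takes both signs. Both properties survive any linear change of variables.

If $\chi$ and $K$ are unknown, one can interleave copies of the algorithm with $\chi=2^i$ and $\log K=2^{j+2}$, for $i,j\ge1$ and $\chi\le K$. Give each copy a share of the evaluations proportional to $(ij)^{-2}$. Assumption 1.1 persists when the constants are increased in this way, and the stopping test is valid in every copy. The bounds are therefore multiplied by at most $O((\log2\chi)^2(\log\log K)^2)$.

Newton steps can be added to the method. In Theorem 7.1, testing the point $x_0-\hat F^{-1}g(x_0)$ costs one evaluation and gives exact termination on quadratics. In general, a forward-difference Newton step with difference step $\|g\|$ satisfies $\|g^+\|\le K^5\|g\|^2$ once $\|g\|\le K^{-6}$. From that accuracy on, one may finish with $O(n\log\log(1/\epsilon))$ evaluations.

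## 9. Conclusions

Planar iterations remove the breakdown of quasi-Newton methods on indefinite quadratics, but they do not ensure convergence on nonquadratic functions. The insensitivity to scaling for which variable-metric methods were designed can nevertheless be retained. When the Hessian is Lipschitz continuous and has bounded condition number in some fixed metric, the stationary point can be found with a number of evaluations that is linear in $n$, up to logarithmic factors. After one difference Hessian has been formed, the cost of correcting the metric is governed by the number of hyperbolic pairs.

The results concern worst-case evaluation counts in exact arithmetic. The constants and the powers of $\log K$ have not been optimized, and no numerical experiments have been made. The update (19) is not a secant update, and it would be of interest to obtain similar bounds with one. It also remains open whether the Lipschitz condition on the Hessian can be dropped, and whether a bound polynomial in $n$ and $\log(K/\epsilon)$ holds with no restriction on $\chi$ other than $\chi\le K$.
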